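\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\K}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bz}{\boldsymbol{z}}
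\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\Ea}{E_{\mathrm a}}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\ta}{\tau_{\mathrm a}}
\newcommand{\tr}{\tau_{\mathrm r}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rdeg}{rdeg}

\title{Polynomial Linear System Solving with Random Errors:\\
exact key-equation bound and filtering technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial linear system solving with errors (PLSwE) asks for the solution
$\bv/d$ of an $n\times n$ system over $\Fq[x]$, with $\deg\bv<N$ and
$\deg d<D$. The input consists of its values at $L$ points where the system is
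nonsingular, up to $\tau$ of which are wrong. Without errors, a classical number
$\LL\le N+D-1$ of points is enough.

For uniformly random errors, [Guerrini et al., Proc.\ ISSAC'21] proved that
$\LL+\tau+\lceil\tau/n\rceil$ points suffice, with failure probability at most
$(D+\tau)/q$. Later work on rational functions lowered this probability but
kept the term $\tau/n$.

We lower the number of points in two steps. First, we determine for every
solution the exact number of points that the key equations need to correct
$\tau$ random errors. It is at most
$\max\{\LL+\tau,\ N+\tau+\lceil(D-1+\tau)/n\rceil\}$, and the failure
probability is at most $\tau/q$. Second, for every fixed $\epsilon>0$ and $L$
large enough, we give a randomized polynomial-time algorithm, valid in every
characteristic, that only needs
$L\ge\max\{\LL+\tau,\ N+\tau+(D-1)/n+\epsilon L\}$ and fails with probability at
most $(\tau+1)/q$. If moreover $n\ge2$ and $D-1\ge2\epsilon L$, then
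$N+D-1+\tau$ points suffice, as they would for erasures. This number is optimal
in the worst case when only $N,D,\tau$ are known and $q\ge L+2$.
\end{abstract}

\section{Introduction}

A nonsingular $n\times n$ polynomial linear system (PLS) $A(x)\by(x)=\bb(x)$
over a finite field $\Fq$ has a single solution $\by=\bv/d$. Its computation is
easy to distribute: each of $L$ nodes solves the system at one point
$\alpha_j\in\Fq$, and a master node interpolates the answers. When up to $\tau$
nodes give a wrong answer, the master has to solve the problem known as
\emph{polynomial linear system solving with errors} (PLSwE)
\cite{BK14,KPSW17}. Every point costs one linear system, so we want $L$ to be
small. Throughout, $A(\alpha_j)$ is assumed invertible for all $j$.

Given bounds $N>\deg\bv$ and $D>\deg d$, the error-free problem can be solved
from
\begin{equation}\label{eq:LL}
  \LL:=\min\bigl\{N+D-1,\ \max\{\deg A+N,\ \deg\bb+D\}\bigr\}
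\end{equation}
points, the second term being due to Cabay \cite{Cab71}. Key equations of
Welch--Berlekamp type correct arbitrary errors from $\LL+2\tau$ points
\cite{BK14,KPSW17}. For random errors, Guerrini, Lebreton and Zappatore
\cite{GLZ19,GLZ21} adapted the decoding of interleaved Reed--Solomon (IRS) codes
\cite{BKY03}. Their main result \cite[Theorem~3.1]{GLZ21} is that
\[
  L_{GLZ}:=\LL+\tau+\ceil{\tau/n}
\]
points suffice, with failure probability at most $(D+\tau)/q$.

The method has since been extended to multiplicities and poles \cite{GLLZ23}.
Abbondati, Guerrini and Lebreton \cite{AGL24,AGL25} showed that the failure
probability decreases exponentially once $L$ exceeds $N+D-1+\tau+\tau/n$. More
is known for polynomial solutions, that is, for $D=1$. In that case
\cite{BCDZ25} treats mixtures of random and adversarial errors. Moreover,
Reed--Solomon codes and their fixed interleavings can now be list decoded up to
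capacity, in large characteristic and in time polynomial in $q$
\cite{BCPZZ26,Jer26,HKS26}. These results do not deal with a common
denominator, which is the subject of this paper.

\smallskip
Our first contribution is the exact number of points that the key equations
need for random errors, expressed through the degrees of the linear relations
satisfied by $(\bv,d)$ (Theorem~\ref{thm:key}). For every solution,
\begin{equation}\label{eq:intro1}
  L\ \ge\ \max\Bigl\{\LL+\tau,\ \ N+\tau+\frac{D-1+\tau}{n}\Bigr\}
\end{equation}
is enough, with failure probability at most $\tau/q$. In particular,
$N+D-1+\tau$ points suffice whenever $\tau\le(n-1)(D-1)$. We also show that for
almost all solutions the second term of \eqref{eq:intro1} suffices alone, if and
only if $L\ge D+\tau$. This settles \cite[Conjecture~2.9]{GLZ20}.

\smallskip
Our second contribution is a \emph{filtering technique}, which discards most of
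the random errors before the key equations are solved. For fixed $\epsilon>0$
and $L$ large enough, it runs in randomized polynomial time, fails with
probability at most $(\tau+1)/q$, and only requires
\begin{equation}\label{eq:intro2}
  L\ \ge\ \max\Bigl\{\LL+\tau,\ \ N+\tau+\frac{D-1}{n}+\epsilon L\Bigr\}
\end{equation}
(Theorem~\ref{thm:filter}). For instance, let $n=2$, $N=D$ and $\tau\le cN$,
where $c$ is any constant and $N$ is large. If nothing is known about $A$ and
$\bb$, the bounds of \cite{GLZ21,AGL25} ask for $2N-1+\lceil3\tau/2\rceil$
points. We need $2N-1+\tau$, and for $q\ge L+2$ no algorithm can do with one
point less. The constants that depend on $\epsilon$ are very large, so this
second result is of theoretical interest. Both results extend to a model in
which some errors are adversarial.

The filter uses the interpolation with \emph{hidden derivatives} of Brakensiek,
Chen, Putterman, Zhang and Zheng \cite{BCPZZ26}. Their decoder ends by solving a
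differential equation. That step is not available to us, because one equation
does not determine $n\ge2$ unknown functions. We prove instead that a solution
forces the interpolation matrix to lose rank, and we locate correct evaluations
by exchanging them with random ones. Hybrid arguments of this kind were applied
to polynomial reconstruction by Kiayias and Yung \cite{KY02}. Coppersmith and
Sudan \cite{CS03} already located random errors through the dependencies of an
interpolation matrix.

\smallskip
Section~\ref{sec:plswe} fixes the model, recalls earlier bounds and gives a
lower bound. Section~\ref{sec:key} analyzes the key equations, and
Section~\ref{sec:filter} presents the filter.

\section{Polynomial Linear System Solving with Errors}\label{sec:plswe}

Let $A\in\Fq[x]^{n\times n}$ be nonsingular and $\bb\in\Fq[x]^{n\times1}$. Write
$A^{-1}\bb=\bv/d$ with $d$ monic and $\gcd(v_1,\dots,v_n,d)=1$, and let
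$\bw\in\Fq[x]^{(n+1)\times 1}$ be the column $(\bv,d)$. Fix distinct points
$\alpha_1,\dots,\alpha_L\in\Fq$, so that $q\ge L$. As in \cite{GLZ21}, every
$A(\alpha_j)$ is invertible. Since $d$ divides $\det A$, we have
$d(\alpha_j)\ne0$.

We are given positive integers $N>\deg\bv$ and $D>\deg d$. Lowering $D$ if
necessary, we may assume $D-1\le n\deg A$, and then
\begin{equation}\label{eq:bar}
  N+(D-1)/n\le\LL .
\end{equation}
The degrees of $A$ and $\bb$ may be replaced everywhere by upper bounds. The
reconstruction of a vector of fractions from $N$ and $D$ alone is the special
case $A=d\,\mathrm{Id}$, $\bb=\bv$, with $\LL=N+D-1$.

We write $[L]=\{1,\dots,L\}$, $G_I=\prod_{j\in I}(x-\alpha_j)$ for
$I\subseteq[L]$, and $t^+=\max\{t,0\}$. The canonical vectors are denoted by
$\be_i$.

\subsection{Error model}

The master receives $\by_1,\dots,\by_L\in\Fq^{n\times1}$. There are two unknown
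disjoint sets $\Ea,\Er\subseteq[L]$, with known bounds $|\Ea|\le\ta$ and
$|\Er|\le\tr$, such that:
\begin{itemize}
\item for $j\notin E:=\Ea\cup\Er$, we have $\by_j=\bv(\alpha_j)/d(\alpha_j)$;
\item for $j\in\Ea$, the column $\by_j$ is arbitrary;
\item for $j\in\Er$, the columns $\by_j$ are independent and uniformly
  distributed.
\end{itemize}
The two sets and the columns indexed by $\Ea$ are fixed before the random
columns are drawn. We put $\tau=\ta+\tr$. This is the hybrid, or
semi-adversarial, model of \cite{AGL25,BCDZ25}, and the model of \cite{GLZ21} is
the case $\ta=0$. A column is \emph{wrong} if
$\by_j\ne\bv(\alpha_j)/d(\alpha_j)$. We denote by $Y_j$ the column $(\by_j,1)$,
which equals $\bw(\alpha_j)/d(\alpha_j)$ for $j\notin E$.

\subsection{Key equations and previous results}

We will need key equations on subsets of the points. Let
$[L]\setminus E\subseteq I\subseteq[L]$ and $\tau_I:=|I|-(L-\tau)$, so that
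$|I\cap E|\le\tau_I$. Let $\Sol_I$ be the space of
$(\bphi,\psi)\in\Fq[x]^{(n+1)\times1}$ such that
\begin{equation}\label{eq:keyeq}
  \bphi(\alpha_j)=\psi(\alpha_j)\by_j\quad(j\in I),\qquad
  \deg\bphi<N+\tau_I,\qquad \deg\psi<D+\tau_I .
\end{equation}
If $\Lambda_I$ is the product of the $x-\alpha_j$ over the wrong columns in $I$,
then $\Lambda_I\bw\in\Sol_I$. We say that the key equations \emph{succeed} on
$I$ if every element of $\Sol_I$ is a polynomial multiple of $\Lambda_I\bw$, and
that they \emph{fail} otherwise. When no set is named, $I=[L]$.

Let \texttt{FindSolution}$(I)$ compute a nonzero solution of \eqref{eq:keyeq},
divide it by the gcd of its entries and make the last entry monic. It reports a
failure if this is impossible. It returns $(\bv,d)$ whenever the key equations
succeed on $I$.

In these terms, the key equations always succeed if $L\ge\LL+2\tau$
\cite{BK14,KPSW17}. If $\ta=0$ and $L\ge L_{GLZ}$, they fail with probability at
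most $(D+\tau)/q$ \cite{GLZ21}. The usual minimum distance argument shows how
far any method can go.

\begin{proposition}\label{prop:lower}
Let $q\ge L+2$ and $L<N+D-1+\tau+\ta$. Any algorithm that is given only
$N,D,\ta,\tr$, the points and the received columns errs with probability at
least $1/2$ on some instance.
\end{proposition}

\begin{proof}
Split $[L]$ into sets $I_1,I_2,F,F',\Er$ of sizes at most
$N-1,D-1,\ta,\ta,\tr$. As $q-1>L$, there is $c\ne0$ such that $1+cG_{I_2}$
vanishes at no $\alpha_j$. The fractions $\by=G_{I_1}\be_1$ and
$\by'=\by/(1+cG_{I_2})$ are distinct, satisfy the degree bounds, and agree on
$I_1\cup I_2$. Let the received columns be the values of $\by$ on
$I_1\cup I_2\cup F'$, the values of $\by'$ on $F$, and uniform on $\Er$. This
distribution arises both from $\by$ with $\Ea=F$ and from $\by'$ with $\Ea=F'$.
\end{proof}

\section{Exact bound for the key equations}\label{sec:key}

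The two terms of \eqref{eq:LL} come from two families of linear relations
satisfied by $\bw$, the rows of $(d\,\mathrm{Id}\mid-\bv)$ and the rows of
$(A\mid-\bb)$. In this section we use a basis of all the relations. Those of
small degree yield more constraints on the errors than the others, and this is
where points are saved.

We recall some standard facts \cite{For75}, \cite[Chapter~1]{Nei16}. Given a
shift $s\in\mathbb Z^{n+1}$, the degree of a row $\bu\in\Fq[x]^{1\times(n+1)}$ is
$\rdeg_s\bu=\max_c(\deg u_c+s_c)$. Every submodule of rank $r$ has an
\emph{$s$-reduced} basis $P$, computable in polynomial time from generators. Its
row degrees $\mu_1\le\dots\le\mu_r$ depend only on the submodule and on $s$, and
they have the following properties.
\begin{enumerate}
\item[(R1)] Any $r$ independent elements of the submodule include one of degree
  at least $\mu_r$. The elements of degree less than $\mu$ form a space of
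  dimension $\sum_i(\mu-\mu_i)^+$.
\item[(R2)] $\sum_i\mu_i$ is the maximum of
  $\deg\det P_\Gamma+\sum_{c\in\Gamma}s_c$ over all sets $\Gamma$ of $r$ columns.
\end{enumerate}

From now on $s=(N,\dots,N,D)$, the matrix $P$ is an $s$-reduced basis of the rank
$n$ module $\KK=\{\bu\mid\bu\bw=0\}$, and $\mu_1\le\dots\le\mu_n$ are its row
degrees. Let $\delta=\min\{N-\deg\bv,\ D-\deg d\}\ge1$.

\begin{lemma}\label{lem:mu}
We have $\mu_n\le\LL$ and $\sum_i\mu_i=nN+D-\delta$. For every $\alpha\in\Fq$,
the kernel of $P(\alpha)$ is spanned by $\bw(\alpha)$.
\end{lemma}

\begin{proof}
The first claim is (R1) applied to the two families above. Since the entries of
$\bw$ are coprime, some unimodular matrix sends $\bw$ to $\be_{n+1}$, and its
first $n$ rows form a basis of $\KK$. By Cramer's rule, the minor of $P$ that
omits column $c$ is thus a nonzero constant times $w_c$. So $P(\alpha)$ has rank
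$n$, and (R2) gives the sum.
\end{proof}

We measure the available redundancy by
\[
  \sigma:=L-\tau-\ta-\mu_n,\qquad
  \Delta:=n(L-\tau)-\tau-\sum_i\mu_i ,
\]
and for $\sigma\ge0$ we put
\[
  \pi:=\min\Bigl\{\frac{\tr}{q},\ 2\Bigl(\frac{\tr}{q}\Bigr)^{(n-1)\sigma+1}\Bigr\}.
\]

\begin{theorem}\label{thm:key}\leavevmode
\begin{enumerate}
\item If $\sigma\ge0$ and $\Delta\ge0$, the key equations fail with probability
  at most
  \[
    \min\Bigl\{\frac{\tr}{q},\ \ \pi+\frac{q^{-\Delta}}{q-1}\Bigr\}.
  \]
  Both conditions hold, whatever the solution, as soon as
  \[
    L\ge L_{\mathrm{key}}:=\max\Bigl\{\LL+\tau+\ta,\ \
      N+\tau+\ceil{\frac{D-1+\tau}{n}}\Bigr\}.
  \]
\item Let $\ta=0$. If $\sigma<0$ or $\Delta<0$, the key equations fail on every
  input with exactly $\tau$ wrong columns.
\end{enumerate}
\end{theorem}

We prepare the proof by absorbing the adversarial errors into the module. Let
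\[
  \KK'=\{\bu\in\KK\mid \bu(\alpha_j)Y_j=0\text{ for all }j\in\Ea\}.
\]
It contains $G_{\Ea}\KK$ and has codimension at most $\ta$ in $\KK$. So a reduced
basis of $\KK'$ has the form $P'=VP$, where $\deg\det V\le\ta$ and $V(\alpha_j)$
is invertible for $j\notin\Ea$. By (R1) and (R2), its row degrees
$\mu'_1\le\dots\le\mu_n'$ satisfy $\mu_n'\le\mu_n+\ta$ and
$\sum_i\mu_i'\le\sum_i\mu_i+\ta$. Hence the integers $t_i:=L-\tau-\mu_i'$ satisfy
\begin{equation}\label{eq:ti}
  t_1\ge\dots\ge t_n\ge\sigma,\qquad \sum_it_i\ge\Delta+\tr .
\end{equation}

Put $\bz_j=P'(\alpha_j)Y_j\in\Fq^{n\times1}$. This vector is zero for
$j\notin\Er$. For $j\in\Er$, the kernel of $P'(\alpha_j)$ is spanned by
$\bw(\alpha_j)$, whose last entry is nonzero. The first $n$ columns of
$P'(\alpha_j)$ therefore form an invertible matrix, and the $\bz_j$ for
$j\in\Er$ are independent and uniform. Define
\[
  H_j=\bigl(z_{i,j}\,\alpha_j^{\,l}\bigr)_{1\le i\le n,\ 0\le l<t_i}.
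\]
An \emph{obstruction} is a nonempty set $\Omega\subseteq\Er$ such that
$\bz_j\ne\boldsymbol0$ for all $j\in\Omega$ and $\sum_{j\in\Omega}c_jH_j=0$ for
some $c_j\in\Fq$ that are all nonzero.

\begin{lemma}\label{lem:obs}
Assume $\sigma\ge0$.
\begin{enumerate}
\item[(a)] If $I\supseteq[L]\setminus E$ contains no obstruction, the key
  equations succeed on $I$.
\item[(b)] An obstruction of size at most $t_1$ exists with probability at most
  $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(\bphi,\psi)\in\Sol_I$ and let $\bp$ be its image under $P'$. Then
$\deg p_i<\mu_i'+\tau_I=|I|-t_i$, and $\bp(\alpha_j)=\psi(\alpha_j)\bz_j$ for
$j\in I$. By Lagrange's formula, every polynomial $g$ of degree at most $|I|-2$
satisfies $\sum_{j\in I}g(\alpha_j)/G_I'(\alpha_j)=0$. Taking $g=x^lp_i$ with
$l<t_i$ gives
\[
  \sum_{j\in I}\frac{\psi(\alpha_j)}{G_I'(\alpha_j)}\,H_j=0 .
\]
The set $\{j\in I\mid\psi(\alpha_j)\bz_j\ne\boldsymbol0\}$ would be an
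obstruction if it were nonempty. So $\bp$ vanishes at $|I|$ points, and
$\bp=\boldsymbol0$ because $t_i\ge0$. Since $P'$ has rank $n$ and the entries of
$\bw$ are coprime, $(\bphi,\psi)=g\bw$ for some polynomial $g$. By
\eqref{eq:keyeq}, $g(\alpha_j)=0$ for every wrong column $j\in I$, so $\Lambda_I$
divides $g$.

(b) Fix $\Omega\subseteq\Er$ of size $h$. For fixed nonzero $c_j$, the $i$th
block of the equation $\sum c_jH_j=0$ is a Vandermonde system of rank
$\min\{t_i,h\}$ in the $c_jz_{i,j}$. Hence
\begin{equation}\label{eq:fixedc}
  \Pr\Bigl[\sum_{j\in\Omega}c_jH_j=0\Bigr]=q^{-\sum_i\min\{t_i,h\}} .
\end{equation}
If $h\le t_i$, this block forces $z_{i,j}=0$ for all $j\in\Omega$. It follows
that every obstruction has size $h>\sigma$. It also follows that for $h\le t_1$,
the set $\Omega$ can be an obstruction only if $z_{1,j}=0$ for all $j\in\Omega$.
This has probability $q^{-h}$ for the given $\Omega$, and at most $\tr/q$ for all
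sets $\Omega$ together.

Let $\kappa=(n-1)\sigma+1$. For $\sigma<h\le t_1$, the probability
\eqref{eq:fixedc} is at most $q^{-h-(n-1)\sigma}$. Up to scaling there are at
most $q^{h-1}$ vectors $(c_j)$, so $\Omega$ is an obstruction with probability
at most $q^{-\kappa}$. As $\tr\le q$, the total probability is at most
\[
  \sum_{h\ge1}\frac{\tr^{\,h}}{h!}\,q^{-\max\{h,\kappa\}}
  \le\Bigl(\frac{\tr}q\Bigr)^{\kappa}\sum_{h\ge1}\frac1{h!}
  \le2\Bigl(\frac{\tr}q\Bigr)^{\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
(1) By Lemma~\ref{lem:obs}(a), it is enough to bound the probability that an
obstruction exists.

For the first bound we exhibit one favorable draw, as in \cite{BKY03,GLZ21}. By
\eqref{eq:ti}, we can split $\Er$ into parts $I_1,\dots,I_n$ with $|I_i|\le t_i$.
If $\bz_j=\be_i$ for all $j\in I_i$, the matrix with columns $(H_j)_{j\in\Er}$ is
block diagonal with Vandermonde blocks, and it has full column rank. So one of
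its maximal minors is a nonzero polynomial of degree $|\Er|$ in the $z_{i,j}$.
By the Schwartz--Zippel lemma, the columns are dependent with probability at
most $\tr/q$.

For the second bound we use a union bound, as in \cite{SSB09,AGL24}. When
$h>t_1$, the probability \eqref{eq:fixedc} is at most $q^{-\Delta-\tr}$. Up to
scaling there are fewer than $q^{\tr}/(q-1)$ nonzero vectors indexed by $\Er$.
So an obstruction of size greater than $t_1$ exists with probability at most
$q^{-\Delta}/(q-1)$. Lemma~\ref{lem:obs}(b) covers the other obstructions.

The statement about $L_{\mathrm{key}}$ follows from Lemma~\ref{lem:mu}, which
gives
\begin{equation}\label{eq:slacks}
  \sigma\ge L-\tau-\ta-\LL,\qquad \Delta\ge n(L-\tau-N)-(D-1+\tau).
\end{equation}

(2) Here $\Lambda=\Lambda_{[L]}$ has degree $\tau$, so the multiples of
$\Lambda\bw$ in $\Sol_{[L]}$ form a space of dimension $\delta$. Counting unknowns
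and equations gives
\[
  \dim\Sol_{[L]}\ge n(N+\tau)+D+\tau-nL=\delta-\Delta .
\]
This proves the claim when $\Delta<0$.

Now let $\sigma<0$, that is, $L-\tau<\mu_n$. Multiplication by $P$ sends the
columns $\bw'=(\bv',d')$ with $\deg\bv'<N$ and $\deg d'<D$ to columns $\bp$ with
$\deg p_i<\mu_i$. Its kernel consists of multiples of $\bw$ and has dimension
$\delta$. By Lemma~\ref{lem:mu}, this map is therefore onto. Choose $\bw'$ with
$P\bw'=G\be_n$, where $G$ is the product of the $x-\alpha_j$ over the $L-\tau$
correct columns. At these points $\bw'(\alpha_j)$ is a multiple of
$\bw(\alpha_j)$. Hence $\Lambda\bw'\in\Sol_{[L]}$, and it is not a multiple of
$\bw$.
\end{proof}

\begin{remark}\label{rem:compare}
Let $\ta=0$. By \eqref{eq:bar} we have $L_{\mathrm{key}}\le L_{GLZ}$, and up to
rounding the gain is $\min\{\tau/n,\ \LL-N-(D-1)/n\}$. There is no gain when
\eqref{eq:bar} is an equality. If moreover $\delta=1$, part~(2) shows that the key
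equations cannot do better than $L_{GLZ}$.

Since obstructions have more than $\sigma$ elements, \eqref{eq:fixedc} also bounds
the failure probability by $q^{\tr-n\sigma}/(q-1)$. This recovers
\cite[Theorem~2.9]{AGL25} for simple points and extends it to Cabay's bound.
For $\ta=\tau$ we get back $\LL+2\tau$. For $D=1$ we get the decoding region of
\cite{BCDZ25} for IRS codes.
\end{remark}

Guerrini, Lebreton and Zappatore conjectured that $L=N+\tau+(D-1+\tau)/n$ points
give uniqueness for almost all $(\bv,d)$ and almost all errors
\cite[Conjecture~2.9]{GLZ20}. This is true under one further condition, which
cannot be dropped.

\begin{corollary}
Let $\ta=0$ and $L\ge N+\tau+(D-1+\tau)/n$. If $L\ge D+\tau$, there is a nonzero
homogeneous polynomial $F$, of degree at most $L$ in the coefficients of
$(\bv,d)$, such that the key equations fail with probability at most $\tau/q$
whenever $F(\bv,d)\ne0$. If $L<D+\tau$, they fail whenever $\bv\ne\boldsymbol0$.
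\end{corollary}

\begin{proof}
If $L<D+\tau$, then $(\boldsymbol0,G_{[L]})$ solves \eqref{eq:keyeq}, which proves
the last claim. Otherwise let $g=\lceil(D-1)/n\rceil$ and
$\mu=\max\{D,N+g\}\le L-\tau$. We have $\Delta\ge0$ by \eqref{eq:slacks}, so it is
enough to ensure $\mu_n\le\mu$.

The map $\bu\mapsto\bu\bw$ sends the rows of $s$-degree less than $\mu$, a space of
dimension $(n+1)\mu-nN-D$, to polynomials of degree less than $\mu-1$. If
$\deg d=D-1$, then $\delta=1$, and by (R1) and Lemma~\ref{lem:mu} the rank of this
map is $\mu-1-\sum_i(\mu_i-\mu)^+$. In that case $\mu_n\le\mu$ if and only if some
minor of size $\mu-1$ is nonzero.

This happens for $d=x^{D-1}$ and $v_i=x^{\lambda_i}$ with
$\lambda_i=\min\{(i-1)g,N-1,D-1\}$. Indeed, the $n$ independent relations
$x^{\lambda_{i+1}-\lambda_i}v_i=v_{i+1}$ and $x^{D-1-\lambda_n}v_n=d$ have
$s$-degree at most $\mu$. Take a minor that is nonzero on this example, and let
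$F$ be its product with the coefficient of $x^{D-1}$ in $d$.
\end{proof}

\section{Filtering Strategy}\label{sec:filter}

By Theorem~\ref{thm:key}(2), the key equations cannot avoid the term $\tau/n$ in
$L_{\mathrm{key}}$. However, discarding an erroneous column lowers both $|I|$ and
$\tau_I$ by one, and it leaves the integers $t_i$ unchanged. By
Lemma~\ref{lem:obs}, it is enough to find a set $I$ that contains
$[L]\setminus E$ and at most $t_1$ elements of $\Er$. We construct such a set and
obtain the following result.

\begin{theorem}\label{thm:filter}
For every $0<\epsilon<1$ there are constants $L_0$ and $\gamma>0$, and a randomized
algorithm with expected running time polynomial in $n$, $L$ and $\log q$, with
the following property. If $L\ge L_0$ and
\begin{equation}\label{eq:hyp}
  L\ \ge\ \max\Bigl\{\LL+\tau+\ta,\ \ N+\tau+\frac{D-1+\ta}{n}+\epsilon L\Bigr\},
\end{equation}
then the algorithm returns $(\bv,d)$, except with probability at most
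$\pi+q^{-\gamma L}\le(\tr+1)/q$.
\end{theorem}

The proof has three parts. We first count the conditions that one point imposes
on a differential polynomial. We then show that a solution makes these
conditions lose rank. Finally we turn this criterion into an algorithm. In this
section $\K$ is an extension of $\Fq$, and the coordinates of $\K^{n+1}$ are
numbered from $0$ to $n$.

\subsection{Conditions at one point}

Consider variables $W_{c,i}$ with $0\le c\le n$ and $i\ge0$, and give $W_{c,i}$
the \emph{weight} $i$. For a monomial, let $a_c$ be its degree in
$W_{c,0},W_{c,1},\dots$. Given integers $\ell$ and $\omega$, let $\RR$ be the span
of the monomials of degree $\ell$ and weight at most $\omega$. Put
\[
  \rho=\dim\RR,\qquad \bar a=\frac{n\ell}{n+1}.
\]
For $Q\in\RR[x]$ and $\bff\in\K[x]^{n+1}$, let $Q[\bff]\in\K[x]$ be obtained by
replacing $W_{c,i}$ with the Hasse derivative $f_c^{[i]}$, that is, the
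coefficient of $T^i$ in $f_c(x+T)$.

Fix also an integer $m$. We say that $Q$ has \emph{contact} at
$(\alpha,X)\in\K\times\K^{n+1}$ if
\[
  Q[X+(x-\alpha)\bh]\equiv0\pmod{(x-\alpha)^m},
\]
where $\bh$ is a vector of $n+1$ polynomials of degree less than $m+\omega$ with
indeterminate coefficients. This is a system of linear equations on $Q$, one for
each power $(x-\alpha)^r$ with $r<m$ and each monomial of degree at most $\ell$ in
the coefficients of $\bh$. The number $C_0$ of equations depends only on
$n,\ell,m,\omega$. Each equation is homogeneous in $X$, of degree at most $\ell$.

In particular, contact at $(\alpha,X)$ implies contact at $(\alpha,\lambda X)$ for
every $\lambda\in\K$, including $\lambda=0$. Also, $Q[\bff]$ modulo $(x-\alpha)^m$
depends only on $\bff$ modulo $(x-\alpha)^{m+\omega}$. Therefore
\begin{equation}\label{eq:contact}
  Q\text{ has contact at }(\alpha,X)\ \text{ and }\ \bff(\alpha)\in\K X
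  \quad\Longrightarrow\quad (x-\alpha)^m\mid Q[\bff].
\end{equation}

The next lemma is a version of the count in \cite[Section~3]{BCPZZ26} for vectors
known up to a scalar. The hidden derivatives and the bound on the weight come
from that paper. The ratio $m/\ell\approx n/(n+1)$ is what produces the term
$D/n$ in \eqref{eq:hyp}.

\begin{lemma}\label{lem:local}
Let $n\ge1$ and $0<\eta\le1/12$. There are integers $\ell\ge1$, $\omega\ge0$ and $m$,
with $\ell/4\le\bar a-3\eta\ell\le m\le\ell$, such that over any field and for any
$X\ne0$ the contact equations at $(\alpha,X)$ have rank at most $\eta\ell\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound on the rank.} The group $\mathrm{GL}_{n+1}(\K)$ acts on the
index $c$ and preserves $\RR$, so we may assume $X=\be_0$. Put $T=x-\alpha$. For
$c\ge1$, the $c$th entry of $X+T\bh$ is $Th_c$, and
$(Th_c)^{[i]}=Th_c^{[i]}+h_c^{[i-1]}$. Let $\phi$ be the substitution that fixes
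$T$ and the $W_{0,i}$, and sends
\[
  W_{c,i}\longmapsto TW_{c,i}+W_{c,i-1}\qquad(c\ge1,\ W_{c,-1}=0).
\]
If $\phi(Q)\equiv0\pmod{T^m}$, then $Q$ has contact. So it is enough to bound the
rank of $\phi$ modulo $T^m$.

For a monomial, write $a=a_1+\dots+a_n$. Let $p_a(\omega)$ count the monomials of
degree $\ell$ and weight at most $\omega$ with a given value of $a$. In the image of
such a monomial, each of $a$ factors either contributes $T$ or lowers the weight
by one. Modulo $T^m$, only monomials with the same $a$ and with weight at most
$\omega-(a-m)^+$ can occur. The rank is thus at most
\begin{equation}\label{eq:rankbound}
  m\sum_ap_a\bigl(\omega-(a-m)^+\bigr),\qquad\text{whereas}\qquad
  \rho=\sum_ap_a(\omega).
\end{equation}

\emph{Step 2: the choice of $\omega$.} Let $\beta>0$ and $\zeta=e^{-\beta/\ell}$. Draw
a monomial of degree $\ell$, of any weight, with probability proportional to
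$\zeta^{\mathrm{weight}}$. Then
\[
  \sum_{\omega\ge0}\zeta^\omega\sum_ap_a\bigl(\omega-(a-m)^+\bigr)
  =\EE\bigl[\zeta^{(a-m)^+}\bigr]\sum_{\omega\ge0}\zeta^\omega\sum_ap_a(\omega),
\]
and both series converge. Hence, for some $\omega$, the bound in
\eqref{eq:rankbound} is at most $m\rho\,\EE[\zeta^{(a-m)^+}]$. It remains to make
this expectation at most $\eta$.

\emph{Step 3: concentration of $a$.} By the generating function of partitions
with at most $a_c$ parts, the probability of $\ba=(a_0,\dots,a_n)$ is proportional
to $\prod_c\prod_{i=1}^{a_c}(1-\zeta^i)^{-1}$. So for $c\ge1$ and any $\ba$ of sum
$\ell-1$,
\[
  \Pr[\ba+\be_0]\,(1-\zeta^{a_0+1})=\Pr[\ba+\be_c]\,(1-\zeta^{a_c+1}).
\]
Multiplying by $a_0+1-a_c$ and summing over $\ba$ gives
\[
  \EE[(a_0-a_c)(1-\zeta^{a_0})]=\EE[(a_0-a_c+2)(1-\zeta^{a_c})].
\]
Hence $\EE[(a_0-a_c)(\zeta^{a_c}-\zeta^{a_0})]\le2$. By the mean value theorem,
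\[
  (a_0-a_c)(\zeta^{a_c}-\zeta^{a_0})\ge\frac{\beta e^{-\beta}}{\ell}(a_0-a_c)^2 .
\]
Since $a-\bar a=\frac1{n+1}\sum_c(a_c-a_0)$, convexity gives
$\EE[(a-\bar a)^2]\le2\ell e^\beta/\beta$.

Take $m=\floor{\bar a-2\eta\ell}$. If $a\ge\bar a-\eta\ell$, then $a-m\ge\eta\ell$. So
Chebyshev's inequality yields
\[
  \EE\bigl[\zeta^{(a-m)^+}\bigr]\le e^{-\beta\eta}+\frac{2e^\beta}{\beta\eta^2\ell}.
\]
Choose $\beta$ so that the first term is at most $\eta/2$, and then $\ell\ge1/\eta$
so that the second one is. The inequalities on $m$ follow from $\eta\ell\ge1$ and
$\bar a\ge\ell/2$.
\end{proof}

\subsection{A rank criterion}\label{sec:rank}

Fix $\eta=\epsilon/128$, take $\ell,m,\omega$ from Lemma~\ref{lem:local}, and assume
$4\eta L>\ell+\omega$. Let $J\subseteq[L]$, and let $0\le N_0\le\dots\le N_n$ be
integers with
\[
  k:=\frac1n\sum_{c=0}^nN_c\le L .
\]
Put $\Theta=\floor{\bar ak+\eta\ell L}$. Let $\VV\subseteq\RR[x]$ be spanned by the
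products of a power $x^i$ and a monomial of $\RR$ such that
$i+\sum_ca_cN_c\le\Theta$. By symmetry, $a_c$ has average $\ell/(n+1)$ over the
monomials of $\RR$, so $\sum_ca_cN_c$ has average $\bar ak$. Hence
\begin{equation}\label{eq:dimV}
  \rho(\Theta+1)\ge\dim\VV\ge\rho(\Theta+1-\bar ak)>\eta\ell\rho L .
\end{equation}

For $X=(X_j)_{j\in J}$ with $X_j\in\K^{n+1}$, let $M(X)$ be the matrix of the contact
equations at all the $(\alpha_j,X_j)$, restricted to $\VV$. Every minor of $M(X)$
is homogeneous in each block $X_j$, of degree at most $C:=\ell C_0$. The
\emph{generic rank} is the rank of $M(\XX)$, where $\XX$ is a family of
indeterminates. By Lemma~\ref{lem:local} and \eqref{eq:dimV}, it is smaller than
$\dim\VV$.

\begin{proposition}\label{prop:rank}
Let $\bff\in\K[x]^{n+1}$ satisfy $f_0\ne0$ and $\deg f_c\le N_c$ for all $c$. If
$\bff(\alpha_j)\in\K X_j$ for at least $k+\epsilon L/4$ indices $j\in J$, then
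$\rank M(X)$ is smaller than the generic rank.
\end{proposition}

\begin{proof}
Suppose that $M(X)$ has the generic rank. We deform $\bff$ and $X$ together and
reach a contradiction.

\emph{Step 1: a family of interpolants.} Choose an invertible submatrix of $M(X)$
of maximal size, and one further column. Cramer's rule gives an element $Q_\XX$ of
$\VV$, with coefficients in $\K[\XX]$, that is annihilated by the chosen rows of
$M(\XX)$ and whose coordinate on the further column is the chosen minor. These
rows span all the rows of $M(\XX)$ over $\K(\XX)$. Thus
\[
  M(\XX)\,Q_\XX=0\quad\text{identically},\qquad Q_X\ne0 .
\]

\emph{Step 2: the deformation.} Let $\bg$ be a vector of $n+1$ polynomials of degree
at most $\omega$ with indeterminate coefficients. Put
\[
  \bff^{\bg}=\bff+f_0\,\bg,\qquad X_j^{\bg}=X_j+X_{j,0}\,\bg(\alpha_j).
\]
If $\bff(\alpha_j)=\lambda X_j$, then $\bff^{\bg}(\alpha_j)=\lambda X_j^{\bg}$. As
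$N_0\le N_c$, we have $\deg f^{\bg}_c\le N_c+\omega$. With new blocks of
indeterminates $Z=(Z_j)_{j\in J}$, define
\[
  \Phi=Q_{X^{\bg}+Z}\bigl[\bff^{\bg}\bigr].
\]
This is a polynomial in $x$, $Z$ and the coefficients of $\bg$, and
$\deg_x\Phi\le\Theta+\ell\omega$.

\emph{Step 3: $\Phi$ vanishes to high order at $Z=0$.} Let $J'\subseteq J$ have at
most $\ell$ elements, and set $Z_j=0$ for $j\notin J'$. We apply
\eqref{eq:contact} over the field generated by the remaining indeterminates. It
shows that the specialized $\Phi$ has at least $k+\epsilon L/4-\ell$ roots of
multiplicity at least $m$. Since $0\le k\le L$ and $\epsilon/16=8\eta$,
\[
  m\Bigl(k+\frac{\epsilon L}4-\ell\Bigr)
  \ge\bar ak-3\eta\ell L+8\eta\ell L-\ell^2
  >\bar ak+\eta\ell L+\ell\omega\ge\deg_x\Phi .
\]
So the specialized $\Phi$ is zero. As $J'$ is arbitrary, every monomial of $\Phi$
involves more than $\ell$ of the blocks $Z_j$. In particular, it has degree greater
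than $\ell$ in $Z$.

\emph{Step 4: conclusion.} Substitute $Z_j=-X_{j,0}\,\bg(\alpha_j)$, which is a vector
of linear forms in the coefficients of $\bg$. Then $\Phi$ becomes
$Q_X[\bff^{\bg}]$. By Step~3, all its monomials have degree greater than $\ell$ in
the coefficients of $\bg$. But $Q_X$ has degree $\ell$ in the $W_{c,i}$, so
$Q_X[\bff^{\bg}]=0$.

The derivatives $(f^{\bg}_c)^{[i]}$ with $i\le\omega$ are the coefficients of
\[
  f_c(x+T)+f_0(x+T)\,g_c(x+T)\bmod T^{\omega+1}.
\]
Since $f_0\ne0$, the factor $f_0(x+T)$ is a unit of $\K(x)[T]/(T^{\omega+1})$. These
derivatives are therefore obtained from the coefficients of $\bg$ by an
invertible affine map over $\K(x)$, so they are algebraically independent over
$\K(x)$. Hence $Q_X=0$, which contradicts Step~1.
\end{proof}

\subsection{The filtering algorithm}

We start from a random $X$ and insert the received columns one at a time, refusing
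those that lower the rank. A random column is rarely refused, while by
Proposition~\ref{prop:rank} many of the other columns must be. We add the refused
indices to a set $I$, absorb them into a change of basis, and start again.

To describe the change of basis, put
\[
  R=\ceil{4/\epsilon},\qquad \xi=\floor{\epsilon L/4},\qquad
  N^*=N-1+\ta+\xi,\qquad D^*=D-1+\ta+\xi,
\]
and let $s^*=(N^*,\dots,N^*,D^*)$ and $k^*=N^*+D^*/n$. By \eqref{eq:hyp},
\begin{equation}\label{eq:room}
  L-\tr\ge k^*+\epsilon L/2 .
\end{equation}
For $I\subseteq[L]$, let $U$ be an $s^*$-reduced basis of
\[
  \{\bu\in\Fq[x]^{1\times(n+1)}\mid\bu(\alpha_j)Y_j=0\text{ for all }j\in I\},
\]
chosen by a fixed deterministic rule, with rows $\bu_0,\dots,\bu_n$ sorted by
increasing degree. This module has codimension $|I|$ and contains
$G_I\,\Fq[x]^{1\times(n+1)}$. So $\deg\det U=|I|$, and $U(\alpha_j)$ is invertible for
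$j\in J:=[L]\setminus I$. Define
\begin{equation}\label{eq:short}
  N_c=\rdeg_{s^*}\bu_c-|I|,\qquad \widehat Y_j=U(\alpha_j)Y_j\quad(j\in J).
\end{equation}
By (R2), $k=\frac1n\sum_cN_c=k^*-|I|\le L$. When $N_0\ge0$, these data define a matrix
$M(X)$ as in Section~\ref{sec:rank}. Algorithm~\ref{algo:filter} uses it with
$\K=\mathbb F_{q^L}$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{the points $\alpha_j$, the columns $\by_j$, and $N,D,\ta,\tr$ satisfying
  \eqref{eq:hyp}}
\Output{$(\bv,d)$, with the probability given in Theorem~\ref{thm:filter}}
\BlankLine
\lIf{$n\ge2/\epsilon$}{\KwRet{\texttt{FindSolution}$([L])$}}
$I\leftarrow\emptyset$\;
\For{$R$ rounds}{
  $J\leftarrow[L]\setminus I$; compute $U$, the $N_c$ and the $\widehat Y_j$ of
  \eqref{eq:short}\;
  $B\leftarrow\{j\in J\mid\widehat Y_{j,0}=0\}$\;
  \If{$N_0\ge0$}{
    draw $X=(X_j)_{j\in J}$ uniformly in $(\K^{n+1})^J$\;
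    \ForEach{$j\in J$ in increasing order}{
      $X'\leftarrow X$ with $X_j$ replaced by $\widehat Y_j$\;
      \leIf{$\rank M(X')<\rank M(X)$}{$B\leftarrow B\cup\{j\}$}{$X\leftarrow X'$}
    }
  }
  $I\leftarrow I\cup B$\;
}
\KwRet{\texttt{FindSolution}$(I)$}\;
\caption{Filtering for PLSwE.}\label{algo:filter}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
By \eqref{eq:hyp} and \eqref{eq:slacks}, we have $\sigma\ge0$ and
$\Delta\ge n\epsilon L-\tr$. Hence $t_1\ge\epsilon L$ by \eqref{eq:ti}. Put
$\gamma=\epsilon/(8R)$. If $n\ge2/\epsilon$, then $\Delta\ge L$, and
Theorem~\ref{thm:key} bounds the failure probability by $\pi+q^{-L}$. So we assume
$n<2/\epsilon$. Then $\ell,m,\omega,\rho,C$ are bounded in terms of $\epsilon$, and
we take $L_0$ large enough to have $4\eta L>\ell+\omega$ and $\gamma L\ge1$.

There are three unfavorable events:
\begin{enumerate}
\item in some round, the initial $M(X)$ does not have the generic rank;
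\item in some round, $B$ receives more than $\xi/R$ elements of $\Er$;
\item there is an obstruction of size at most $t_1$.
\end{enumerate}

\emph{Correctness when none of them occurs.} Throughout the execution,
$|I\cap\Er|\le\xi$. Consider one round, and let
$\widetilde\bw=G_{\Ea\cup(I\cap\Er)}\,\bw$. The degrees of its entries are bounded
by $s^*$, and $\widetilde\bw(\alpha_j)\in\Fq Y_j$ for all $j\notin\Er\cap J$. So
$U\widetilde\bw$ vanishes on $I$, and $\bff=U\widetilde\bw/G_I$ is a polynomial
vector with
\[
  \deg f_c\le N_c,\qquad
  \bff(\alpha_j)\in\Fq\widehat Y_j\quad(j\in J\setminus\Er).
\]
By \eqref{eq:room}, $|J\setminus\Er|\ge L-|I|-\tr\ge k+\epsilon L/2$. We distinguish
two cases.
\begin{itemize}
\item If $f_0=0$, then $\bu_0\bw=0$, so $\widehat Y_{j,0}=0$ for all
  $j\in J\setminus E$. After this round, $I\supseteq[L]\setminus E$.
\item If $f_0\ne0$, then $N_0\ge0$ and the inner loop is run. The rank never
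  decreases, so the final $M(X)$ has the generic rank. The final $X$ also
  satisfies $X_j=\widehat Y_j$ for $j\in J\setminus B$. By
  Proposition~\ref{prop:rank}, $|J\setminus(\Er\cup B)|<k+\epsilon L/4$, and so
  $|B|>\epsilon L/4$.
\end{itemize}
The second case cannot occur in all $R$ rounds, since $|I|\le L$. Thus the final
$I$ contains $[L]\setminus E$. As $|I\cap\Er|\le\xi\le t_1$, it contains no
obstruction. By Lemma~\ref{lem:obs}(a), the output is $(\bv,d)$.

\emph{Probability of the three events.} The third has probability at most $\pi$, by
Lemma~\ref{lem:obs}(b). The minors of $M(\XX)$ have degree at most $CL$, so the
first has probability at most $RCL/q^L$, by the Schwartz--Zippel lemma.

For the second event, the set $I$ depends on the errors, so we take a union bound
over all its possible values. Draw the initial vectors $X_j$ in advance, for all
rounds and all $j\in[L]$, and fix them. Fix a round and a set $I\subseteq[L]$, and
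run that round from $I$. Condition on the columns indexed by $I$, which determine
$U$ and $M$. Then reveal the remaining random columns in increasing order.

When $j\in\Er\cap J$ is reached, the current $X$ is determined by the earlier
columns, and $\by_j$ is still uniform. Choose a nonzero minor of $M(X)$ of maximal
size, and regard it as a polynomial in the block $X_j$ alone; if $N_0<0$, take the
constant $1$ instead. Its product with $X_{j,0}$ is a nonzero homogeneous polynomial
of degree at most $C+1$, and $j$ enters $B$ only if this product vanishes at
$\widehat Y_j$. The matrix $U(\alpha_j)$ is invertible, and a nonzero homogeneous
polynomial stays nonzero when one variable is set to $1$. So the value of the
product at $\widehat Y_j=U(\alpha_j)Y_j$ is a nonzero polynomial in $\by_j$. Whatever
the earlier columns are, $j$ thus enters $B$ with probability at most $(C+1)/q$.

Let $h=\floor{\xi/R}+1$, so that $h\ge(\xi+1)/R\ge2\gamma L$. The probability that
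at least $h$ elements of $\Er$ enter $B$ is at most $2^L((C+1)/q)^h$. We sum over
the $R$ rounds and the $2^L$ sets $I$. Since $q\ge L\ge L_0$, for $L_0$ large enough
the first two events have total probability at most
\[
  \frac{RCL}{q^L}+R\,4^L\Bigl(\frac{C+1}{q}\Bigr)^{2\gamma L}\le q^{-\gamma L}.
\]

\emph{Running time.} The field $\K$ can be built in expected polynomial time
\cite{Rab80}. The algorithm then computes $R$ reduced bases and $O(L)$ ranks, and it
calls \texttt{FindSolution} once. By \eqref{eq:dimV}, the matrices $M(X)$ have
$O(L)$ rows and columns. The implied constants depend only on $\epsilon$.
\end{proof}

\begin{corollary}
Fix $0<\epsilon<1$, and let $n\ge2$, $L\ge L_0$ and $D-1\ge2\epsilon L$. If
\[
  L\ge N+D-1+\tau+\ta,
\]
then Algorithm~\ref{algo:filter} returns $(\bv,d)$ with probability at least
$1-(\tr+1)/q$. If $L<N+D-1+\tau+\ta$ and $q\ge L+2$, every algorithm with the same
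input errs with probability at least $1/2$ on some instance.
\end{corollary}

\begin{proof}
We have $(D-1)(1-1/n)\ge\epsilon L$ and $\LL\le N+D-1$, so \eqref{eq:hyp} holds. The
second claim is Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
Let $\ta=0$. By \eqref{eq:bar}, condition \eqref{eq:hyp} holds as soon as
$L\ge\LL+\tau+\epsilon L$. So the filter replaces the term $\tau/n$ of $L_{GLZ}$ by
at most $\epsilon L$, including in the cases of Remark~\ref{rem:compare} where the
key equations gain nothing. For $D=1$, the condition reads
$L\ge N+\tau+\epsilon L$. This is the capacity bound, which list decoding already
reaches in large characteristic \cite{BCPZZ26,Jer26}, and we claim no novelty for
that case. Our contribution is that, up to $\epsilon L$, the denominator costs only
$(D-1)/n$ points when the errors are filtered. Reconstructing the components one
at a time would cost $D-1$ points. We do not know whether the term $\epsilon L$ can
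be removed when \eqref{eq:bar} is an equality.
\end{remark}

\end{document}
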